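\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Ro}{R_{\mathrm{own}}}
\newcommand{\Ra}{R_{\mathrm{anc}}}

\title{How Far Do Effective Sample Sizes Add? Minimax Limits for Weighted Integration of Many External Cohorts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \textsc{Translate} framework of Guha, Xu and Li weights external cohorts so that a small anchor cohort gains the sum of their effective sample sizes (ESS). The optimal weights depend on these ESS values, which must be learned. We determine how much of the sum survives. Consider a bounded mean, an anchor of $N_0$ subjects, and $J$ external cohorts of $n$ subjects each, in a nonparametric model where the external ESS values sum to at least $\rho nJ$ for a fixed $\rho\in(0,1)$. Suppose that each subject comes with the exact density ratio of the anchor to that subject's own cohort. We prove that the minimax mean squared error is
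\[
\bigl[N_0+n\min\{n,\log(eJ)\}^3\bigr]^{-1}
\]
up to constants depending only on $\rho$. Thus $J$ cohorts are worth $O(\log^3J)$ cohorts in the worst case, even if the composite ESS is 99\% of the total sample size $N$. If every cohort's exact ratio is also evaluated on the anchor subjects, then, as $J\to\infty$, the rate $1/N$ is attainable if and only if $N=O(N_0^2)$. All upper bounds use weights that do not depend on the estimand.
\end{abstract}

\section{Introduction}\label{S:intro}

Clinical questions often concern a population that makes up a small part of a large database. In the lung sepsis study of \citet{guha}, the population of interest supplies 408 of 6,966 patients, and the remainder form three regional cohorts. The underlying database draws on about two hundred hospitals \citep{pollard}. An analysis that respects differences between hospitals would therefore have to integrate many external cohorts, some of which may lack entire types of patients.

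\textsc{Translate} \citep{guha} approaches integration in two stages. Stage~1 gives each subject an \textit{alignment factor}, the density ratio of the anchor to that subject's cohort, and mixes the cohorts in proportion to their \textit{effective sample sizes} (ESS). Stage~2 uses the resulting weights for any outcome feature. Their Theorem~2.1 shows that the composite ESS is then asymptotically the sum of the cohort ESS values. Their Algorithm~1 estimates each of these values from the alignment factors within the cohort.

Related combinations are established in importance sampling. \citet{agarwal} weight several samplers by their inverse variances. \citet{kallus} show that estimating those variances has no asymptotic cost for a fixed collection of samplers, under boundedness conditions. The balance heuristic \citep{veach} needs no variances, but evaluates every sampling density at every observation, an expense that \citet{elvira} reduce by grouping samplers. For a single sampler, the variance is known to be hard to certify from its output \citep{chatterjee,relvar}. However, these results leave open whether some other use of within-cohort factors could achieve the additive precision uniformly.

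We show that none can, and we find the best possible precision up to constants. Suppose that the factors are exact, the estimand is bounded, and $J$ cohorts of size $n$ have total ESS at least $\rho nJ$, with $\rho<1$ fixed. In the minimax sense these cohorts are worth of order $n\min\{n,\log(eJ)\}^3$ anchor subjects. We then show that evaluating each cohort's factor on the anchor subjects restores the additive order until the total sample size reaches order $N_0^2$. For $J\to\infty$, this threshold cannot be improved.

The closest mathematical precedent is \citet{carpentier}. They estimate a Gaussian location from $J$ observations, a fixed fraction of which have means shifted in one direction, and obtain the minimax absolute error $(\log J)^{-3/2}$. Our exponent has the same origin in Chebyshev polynomials, and our lower bound adapts their moment matching, which goes back to \citet{lepski}; see also \citet{wu}. Their estimator relies on the known Gaussian Laplace transform. Here the noise laws are unknown and differ across cohorts, and only a fraction of the cohorts need have a finite variance. Attaining the exact order under these conditions is the main technical step, for which we construct a polynomial in several truncation levels at once. The problem also resembles learning from untrusted batches \citep{qiao}, except that nothing is corrupted: every cohort supplies an exactly unbiased estimator.

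Section~\ref{S:method} sets up the problem, describes the weights and states the results. Section~\ref{S:examples} explains how cohorts can misrepresent their ESS, and Section~\ref{S:discussion} discusses limitations. All proofs are in the Supplementary Material at the end of the paper.

\section{Attainable Effective Sample Size}\label{S:method}

Cohort $s\in\{0,\ldots,J\}$ consists of $N_s\ge1$ independent draws of $Z=(X,Y)$ from $P_s$, where $s=0$ is the anchor and $J\ge1$. The cohorts are independent, their sizes are fixed, and $N=\sum_sN_s$. Subject $i$ has cohort label $s_i$. As in \citet{guha}, the $P_s$ are mutually absolutely continuous. Writing $\E_s$ for expectation under $P_s$, define the alignment factor, the cohort ESS and the composite ESS by
\[
\psi_s=\frac{dP_0}{dP_s},\qquad
Q_s=\frac{N_s}{\E_s\psi_s^2}=\frac{N_s}{\E_0\psi_s}\in[0,N_s],\qquad
Q=\sum_{s=0}^JQ_s .
\]
With prevalences $N_s/N$, this $Q$ is the maximal composite ESS of \textsc{Translate}. The target is $\lambda=\E_0\Phi(Z)$ for a function $\Phi$ with values in $[0,1]$.

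If the $Q_s$ were known, $Q$ would be a valid measure of precision. Indeed,
\begin{equation}\label{oracle}
\sum_{s=0}^J\frac{Q_s}{Q}\,\frac1{N_s}\sum_{i:s_i=s}\psi_s(Z_i)\Phi(Z_i)
\end{equation}
is unbiased, with variance at most $\sum_{s:Q_s>0}(Q_s/Q)^2/Q_s=1/Q$. We study two levels of information under which the $Q_s$ are unknown.
\begin{enumerate}
\item[(a)] \textit{Own-cohort factors.} We observe $(s_i,Z_i,\psi_{s_i}(Z_i))$ for every subject.
\item[(b)] \textit{Scored anchor.} We also observe $\psi_1(Z_i),\ldots,\psi_J(Z_i)$ for every anchor subject.
\end{enumerate}
Algorithm~1 of \citet{guha} uses its fitted model only through the own-cohort factors. Level (a) grants these factors without error and allows any further processing of the data.

For the minimax statements, take $Z\in\mathbb{R}\times[0,1]$, $\Phi(Z)=Y$ and $N_1=\cdots=N_J=n$. Fix $\rho\in(0,1)$, and put
\[
\mathcal{P}_\rho=\Bigl\{(P_0,\ldots,P_J):\sum_{s=1}^JQ_s\ge\rho nJ\Bigr\},
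\qquad \Lambda=\min\{n,\log(eJ)\}.
\]
Let $\Ro$ and $\Ra$ denote $\inf_{\hat\lambda}\sup_{\mathcal{P}_\rho}\E(\hat\lambda-\lambda)^2$ under (a) and (b), respectively. We call their reciprocals the \textit{attainable ESS}. Since $Q\ge\rho N$ throughout $\mathcal{P}_\rho$, the additive benchmark is of order $N$.

\subsection{Weighting with own-cohort factors}

Truncating factors controls variance at the cost of bias \citep{ionides}. At truncation level $M$, the bias for every $\Phi$ is bounded by the \textit{deficit}
\begin{equation}\label{deficit}
d_s(M)=1-\E_s\min(\psi_s,M),\qquad\text{since}\qquad
0\le\lambda-\E_s[\min(\psi_s,M)\Phi]\le d_s(M).
\end{equation}
We would like to use only cohorts with very small deficits. Such cohorts cannot be identified individually. Instead, we choose signed alignment proportions whose \textit{expectations} favor them.

\paragraph{Stage 1: Evaluating the weights}
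Let $n\ge3$. The procedure uses a large constant $T$ and a small constant $c_0$, both depending only on $\rho$ and chosen in Section~\ref{S:upper}. Set
\[
\tau=\sqrt{\Lambda/n},\quad k=\max\{1,\lfloor c_0\Lambda\rfloor\},\quad
m=\lceil(\log_2k)/8\rceil,\quad M_l=2^{16l}/\tau\quad(0\le l\le m).
\]
Take three disjoint folds of size $n'=\lfloor n/3\rfloor$ from each external cohort.
\begin{enumerate}
\item \textit{Screen the cohorts.} Let $u_s=\min(\psi_s,M_0)$. Let $\hat t_s$ be the larger of the first-fold averages of $(1-u_s)/\tau$ and $u_s^2$.
\item \textit{Estimate a polynomial in the deficits.} Let $\xi_{sl}=\{1-\min(\psi_s,M_l)\}/(T\tau)$, and let $K(x_0,\ldots,x_m)$ be the polynomial of Lemma~\ref{L:kernel}. Form $\hat K_s$ by replacing each monomial $x_{l_1}\cdots x_{l_j}$ with the average of $\xi_{sl_1}(Z_{i_1})\cdots\xi_{sl_j}(Z_{i_j})$ over ordered tuples of distinct second-fold subjects. Put $W_s=\hat K_s\,\mathcal{I}(\hat t_s\le T/2)$, where $\mathcal{I}$ is the indicator.
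\item \textit{Set the alignment proportions.} If $\sum_{s=1}^JW_s\ge\rho J/1024$, take $\hat\gamma_s=W_s/\sum_rW_r$ and $M=M_m$. Otherwise, put all the mass of $\hat\gamma$ on a minimizer $\hat s$ of $\hat t_s$, and take $M=M_0$.
\end{enumerate}

\paragraph{Stage 2: Estimating anchor features}
For any $\Phi$, use
\begin{equation}\label{own}
\hat\lambda_{\mathrm{own}}=\sum_{s=1}^J\frac{\hat\gamma_s}{n'}
\sum_{i\text{ in fold 3 of cohort }s}\min\{\psi_s(Z_i),M\}\,\Phi(Z_i).
\end{equation}

\begin{theorem}\label{Thm1}
For every $\rho\in(0,1)$ there are $c,C>0$ such that the following hold for all $N_0,n,J\ge1$.
\begin{enumerate}
\item With exact own-cohort factors, the attainable ESS satisfies
\[
c\,(N_0+n\Lambda^3)\le 1/\Ro\le C\,(N_0+n\Lambda^3).
\]
\item If $n\ge3$, then on any sample space, for every configuration in $\mathcal{P}_\rho$ and every $\Phi$ with values in $[0,1]$, estimator \eqref{own} has mean squared error at most $C/(n\Lambda^3)$.
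\end{enumerate}
\end{theorem}

Three consequences follow. \textit{First}, when $N_0\le n$ and $\log(eJ)\le n$, ignorance of the numbers $Q_s$ in \eqref{oracle} multiplies the worst-case risk by a factor of order $J/\log^3(eJ)$. This factor persists as $n\to\infty$. \textit{Second}, a larger composite ESS does not change the order: the theorem applies equally to $\rho=0.99$. \textit{Third}, the external contribution saturates at order $n^4$, however many cohorts of size $n$ are available.

\subsection{Weighting with a scored anchor}

The identity $Q_s=N_s/\E_0\psi_s$ suggests estimating each cohort's ESS from the \textit{anchor} subjects. In the following construction the cohort sizes are arbitrary and no tuning constant is needed.

Let $N_0\ge2$, and take two disjoint groups of $h=\lfloor N_0/2\rfloor$ anchor subjects. Let $\bar\psi_s^{(1)}$ and $\bar\psi_s^{(2)}$ be the group averages of $\psi_s$. Give each anchor subject weight $w_i=1$, and give subject $i$ of external cohort $s$ the weight
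\begin{equation}\label{anc}
w_i=\frac{\psi_s(Z_i)}{\hat\kappa_s+\psi_s(Z_i)/h},\qquad
\hat\kappa_s=1+\min\{\bar\psi_s^{(1)},\bar\psi_s^{(2)}\}.
\end{equation}
The smooth truncation has the harmonic form studied by \citet{metelli}; here the anchor sets its scale. The Stage~2 estimator is $\hat\lambda_{\mathrm{anc}}=\sum_iw_i\Phi(Z_i)/\sum_iw_i$.

\begin{theorem}\label{Thm2}
Suppose that the exact factors of level (b) are observed.
\begin{enumerate}
\item Let $N_0\ge2$ and $\ell=\log(eN/Q)$. There is an absolute constant $C$ such that, for any sample space, cohort sizes and cohort distributions, and every $\Phi$ with values in $[0,1]$,
\[
\E(\hat\lambda_{\mathrm{anc}}-\lambda)^2\le C\Bigl(\frac{\ell}{Q}+\frac{\ell^2}{N_0^2}\Bigr).
\]
\item For every $\rho\in(0,1)$ and $\beta>0$ there are $c,C>0$ such that, for all $N_0,n,J\ge1$,
\[
c\min\{N,\;N_0^2+n\Lambda^3\}\le1/\Ra\le
C\min\{N,\;N_0^2\Lambda^4+n\Lambda^3,\;N_0^2+nJ^\beta\}.
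\]
\end{enumerate}
\end{theorem}

\begin{corollary}\label{Cor}
Fix $\rho\in(0,1)$. Along any sequence of $(N_0,n,J)$ with $J\to\infty$, we have $\Ro=O(1/N)$ if and only if $N=O(N_0)$, and $\Ra=O(1/N)$ if and only if $N=O(N_0^2)$.
\end{corollary}

The corollary follows from the two theorems with $\beta=1/2$, because $n\Lambda^3$ and $n\sqrt J$ are $o(N)$. It identifies a second role for the anchor. Its outcomes contribute only $N_0$ observations, but its factors allow of order $N_0^2$ external observations to be used at the additive rate.

\section{Cohorts That Misrepresent Their ESS}\label{S:examples}

\paragraph{One distant cohort}
With exact factors, Algorithm~1 of \citet{guha} estimates $Q_s$ by $N_s^2/\sum_{i:s_i=s}\psi_s^2(Z_i)$. Take no covariates and a binary outcome. Let $P_1(Y=1)=1-\omega$, and let $P_s(Y=1)=\omega$ for all other cohorts, including the anchor. Then $Q\ge N-N_1$. With probability at least $1-N\omega$, cohort~1 shows only ones and the others show only zeros. All observed factors in cohort~1 then equal $\omega/(1-\omega)$, and each of its subjects receives $(1-\omega)/\omega$ times the weight of any other subject. As $\omega\to0$, the estimate tends to one while $\lambda$ tends to zero.

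\paragraph{Many nearly complete cohorts}
That failure can be repaired by capping the estimated ESS at $N_s$. The configurations behind Theorem~\ref{Thm1} cannot be repaired. Most of their cohorts cover the whole anchor population, while the rest almost entirely miss a small part of it. A missing part drives $Q_s$ toward zero, yet all cohorts display the same two factor values, with only slightly different frequencies.

Informally, deficits below $\tau=\sqrt{\Lambda/n}$ cannot be screened out of all cohorts at once. The $J$ cohorts together reveal about $\Lambda$ moments of the distribution of deficits. Near the end of an interval of length $\tau$, these moments resolve distances of order $\tau/\Lambda^2$. The square of this distance is $1/(n\Lambda^3)$.

\section{Discussion}\label{S:discussion}

Additivity of the composite ESS is a correct statement about population weights, and our results do not conflict with asymptotic theory at a fixed configuration. They show that uniform precision depends on where the alignment factors are evaluated. Evaluation within each cohort gives a logarithmic return on the number of cohorts. Evaluation on the anchor gives a linear return up to order $N_0^2$ subjects. Evaluation of every factor on every subject permits the balance heuristic, which removes that ceiling. The distinction matters most for federated studies in which external sites do not exchange their models.

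Several limitations remain. First, the upper bounds assume exact factors and bounded estimands, so they do not account for first-stage estimation error. The lower bounds do apply to any learner fitted to the data. Second, the lower bounds use a covariate with no known structure, and need not hold under a correctly specified low-dimensional cohort model. Third, our constants are far from practical, and we draw no numerical conclusion for the sepsis study, where $J=3$. Finally, the bounds on $\Ra$ can differ by a factor of order $\Lambda^4$. They match up to constants when $N_0^2\le n/\Lambda$, and when $N_0^2\ge nJ^\beta$ for a fixed $\beta>0$. We have not determined the exact order between these regimes.

\section*{Supplementary Material}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

Auxiliary notation is local to each section. We use two classical facts about a polynomial $p$ of degree $d$ with $|p|\le1$ on $[-1,1]$ \citep{devore}. Markov's inequality gives $|p'|\le d^2$ on that interval. Bernstein's growth bound gives, for complex $w$,
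\begin{equation}\label{growth}
|p(w)|\le e^{dy}\le(2+2|w|)^d,\qquad\text{where } y\ge0,\quad 2\cosh y=|w-1|+|w+1|.
\end{equation}

\section{Lower Bounds on the Risk}\label{S:lower}

Put $\kappa=2/(1+\rho)\in(1,2)$, $\alpha=(1-\rho)/40$ and $B=16/(\kappa-1)$.

\begin{lemma}\label{L:lower}
Let $k\ge1$ be an integer, $0<L\le1/8$ and $r=eBnL^2/k$. Suppose either that $k\ge n$, or that $r\le1/2$ and $r^{k/2}\le1/(10J)$. Put
\[
\varepsilon=\min\bigl\{\alpha L/(4k^2),\;1/(30\sqrt{N_0})\bigr\}.
\]
Then $\Ro\ge\varepsilon^2/4$. If also $L\le1/(60N_0)$, then $\Ra\ge\varepsilon^2/4$.
\end{lemma}

\begin{proof}
\textit{Step 1: Matching moments.}
Take the nodes $x_j=\frac12-\varepsilon-\frac L2\{1-\cos(j\pi/k)\}$, $0\le j\le k$. Let $c_j$ be the value at $\frac12+\varepsilon$ of the $j$th Lagrange basis polynomial. The product formula shows that $c_j$ has sign $(-1)^j$ and that $c_0\ge1$. Interpolating the constant $1$ and the rescaled Chebyshev polynomial $\mathsf{T}_k$ gives
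\[
\sum_jc_j=1,\qquad \sum_j|c_j|=\mathsf{T}_k(1+4\varepsilon/L)\le e^{4\varepsilon k^2/L}\le e^\alpha .
\]
Here we used $\cosh(ky)\le e^{k^2y^2/2}\le e^{k^2(\cosh y-1)}$. Define probability measures
\[
G_+\propto\delta_{1/2+\varepsilon}+\sum_{j\text{ odd}}|c_j|\delta_{x_j},\qquad
G_-\propto\sum_{j\text{ even}}c_j\delta_{x_j}.
\]
The two normalizing constants are equal and at most $e^\alpha$. Hence $G_+$ and $G_-$ have the same first $k$ moments, and the largest support point of $G_\pm$ is $\frac12\pm\varepsilon$, with mass at least $e^{-\alpha}$.

\textit{Step 2: Two priors.}
Under the prior indexed by $\pm$, let $\mu=\frac12\pm\varepsilon$, and draw $(a_s,b_s)$, $1\le s\le J$, independently from $G_\pm\otimes G_\mp$. Thus $a_s\le\mu$ and $b_s\le1-\mu$. In $[0,3]\times\{0,1\}$, with Lebesgue times counting measure, define
\begin{align*}
A_0&=([0,\mu]\times\{1\})\cup([0,1-\mu]\times\{0\}),\\
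A_s&=([0,a_s]\times\{1\})\cup([0,b_s]\times\{0\})\cup([1,1+\kappa-a_s-b_s]\times\{0\}).
\end{align*}
Then $|A_0|=1$ and $|A_s|=\kappa$ for $s\ge1$. For small $\omega>0$, give $P_s$ the density $(1-\omega)\mathcal{I}_{A_s}/|A_s|+\omega/6$. These laws are mutually absolutely continuous, and $\lambda=\frac12\pm(1-\omega)\varepsilon$.

Finally, cut $[0,3]$ into $H$ equal cells, and rearrange the cells by one uniformly random permutation, the same for all cohorts. This device is in the spirit of \citet{robins}. It changes neither $\lambda$ nor any $Q_s$, and each subject keeps its outcome and factors. Below, $o(1)$ refers to $H\to\infty$ and $\omega\to0$ with everything else fixed.

Call cohort $s$ complete if $(a_s,b_s)=(\mu,1-\mu)$. In that case $A_0\subset A_s$, so $\psi_s\le\kappa$ and $Q_s\ge n/\kappa$. The configuration therefore lies in $\mathcal{P}_\rho$ if the fraction of incomplete cohorts is at most $1-\rho\kappa=(1-\rho)/(1+\rho)$. The expected fraction is at most $1-e^{-2\alpha}\le2\alpha$. Thus each prior gives $\mathcal{P}_\rho$ probability at least $1-4\alpha/(1-\rho)=9/10$.

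\textit{Step 3: Reducing the data.}
The possible interval endpoints form a finite set, and the densities are at most one. With probability $1-o(1)$, the $N$ covariates before rearrangement lie in distinct cells containing no such endpoint. Condition on these cells, the outcomes and the $(a_s,b_s)$. All factors are then determined, while the rearranged covariates are uniform over $N$-tuples in distinct cells. This law is the same under both priors. Discarding the covariates therefore changes the total variation distance between the two data laws by $o(1)$.

With probability $1-o(1)$, each subject lies in its own cohort's set $A_s$. On $A_s$, the factor $\psi_s$ takes one value inside $A_0$ and another outside, and both depend only on $\kappa$ and $\omega$. Up to $o(1)$, level (a) thus reduces to $N_0$ Bernoulli$(\mu)$ outcomes and, for each external cohort, $n$ independent draws from the three-point law
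\[
p_{a_s,b_s},\qquad p_{a,b}=\bigl(a/\kappa,\;b/\kappa,\;1-(a+b)/\kappa\bigr).
\]

Every $A_s$ contains $[0,\frac12-\varepsilon-L]\times\{0,1\}$, a set of measure at least $1-3L$. If all anchor subjects lie in this set, all the additional factors of level (b) equal the same known constant. When $L\le1/(60N_0)$, this fails with probability at most $1/20+o(1)$ under either prior. Level (b) then adds at most $1/10+o(1)$ to the total variation distance.

\textit{Step 4: Comparing the reduced data.}
Let $p_*=p_{1/2,1/2}$ and $g=p_{a,b}/p_*-1$. The function $g$ is affine in $(a,b)$ and has mean zero under $p_*$. Since $|a-\frac12|,|b-\frac12|\le2L$,
\[
\E_{p_*}g^2=\frac{2(a-\frac12)^2+2(b-\frac12)^2}{\kappa}+\frac{(a+b-1)^2}{\kappa(\kappa-1)}\le BL^2 .
\]
Relative to $p_*^{\otimes n}$, one cohort's likelihood is $\sum_{I\subset\{1,\ldots,n\}}\prod_{i\in I}g(z_i)$. After averaging over $(a,b)$, terms with different $I$ remain orthogonal, and terms with $|I|\le k$ agree under the two priors. By Cauchy--Schwarz, the total variation distance for one cohort is at most
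\[
\Bigl\{\sum_{j>k}\binom nj(BL^2)^j\Bigr\}^{1/2}.
\]
This vanishes if $k\ge n$. Otherwise it is at most $(\sum_{j>k}r^j)^{1/2}\le r^{k/2}$. The reduced cohorts are independent under each prior, so together they contribute at most $1/10$. The two anchor Bernoulli laws have Kullback--Leibler divergence at most $16\varepsilon^2$. By Pinsker's inequality, the anchor contributes at most $\varepsilon\sqrt{8N_0}\le1/10$.

The total distance is at most $3/10+o(1)$. For any estimator, the probabilities of falling on the wrong side of $\frac12$ under the two priors therefore sum to at least $7/10-o(1)$. Excluding configurations outside $\mathcal{P}_\rho$ leaves $1/2-o(1)$. Some configuration in $\mathcal{P}_\rho$ thus has error at least $(1-\omega)\varepsilon$ with probability at least $1/4-o(1)$.
\end{proof}

Let $c_*=\min\{1/60,(100eB)^{-1/2}\}$. We apply the lemma three times.
\begin{enumerate}
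\item Take $k=\lceil6\Lambda\rceil$ and $L=c_*\sqrt{\Lambda/n}$. If $\Lambda=n$, then $k\ge n$. Otherwise $r\le1/e$ and $r^{k/2}\le e^{-3\Lambda}\le1/(10J)$. Hence $1/\Ro\le C(N_0+n\Lambda^3)$.
\item With the same $k$ and $L=c_*\min\{\sqrt{\Lambda/n},1/N_0\}$, we obtain $1/\Ra\le C(N_0^2\Lambda^4+n\Lambda^3)$.
\item Take $k=\lceil2/\beta\rceil$ and $L=c_*\min\{(nJ^\beta)^{-1/2},1/N_0\}$. Then $r\le J^{-\beta}/100$, so $r^{k/2}\le1/(10J)$. Hence $1/\Ra\le C(N_0^2+nJ^\beta)$.
\end{enumerate}
Lastly, give all cohorts a constant covariate and the same Bernoulli$(\frac12\pm1/(30\sqrt N))$ outcome. All factors equal one, and the same use of Pinsker's inequality gives $1/\Ra\le CN$. This proves the upper limits on attainable ESS in both theorems.

\section{A Polynomial in the Deficits}

Small bias requires a high truncation level, but powers of the deficit at that level are costly to estimate. The next lemma achieves resolution $k^{-2}$ at the highest level while placing most of the degree at the lowest levels.

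\begin{lemma}\label{L:kernel}
There is an absolute constant $C_1\ge1$ with the following property. For an integer $k\ge1$, let $m=\lceil(\log_2k)/8\rceil$ and $\Delta=\{x:1\ge x_0\ge\cdots\ge x_m\ge0\}$. There is a polynomial $K$, equal to $1$ when $k=1$, such that:
\begin{enumerate}
\item[(i)] $0\le K\le4$ and $x_mK(x)\le C_1/k^2$ on $\Delta$;
\item[(ii)] $K(x)\ge1/64$ if $x\in\Delta$ and $x_l\le2^{-16l}/8$ for every $l$;
\item[(iii)] its degrees $D_l$ in the variables $x_l$ satisfy $\sum_{l=0}^m(l+1)D_l\le C_1k$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $k$ below any fixed absolute constant, $K=1$ works after enlarging $C_1$. Assume that $k$ is large. Note that $k^{1/8}\le2^m\le2k^{1/8}$.

\textit{Step 1: One variable.}
Define the polynomial $q$ of degree $k$ by
\[
q(\sin^2\theta)=\frac{\sin\{(2k+1)\theta\}}{(2k+1)\sin\theta}.
\]
On $[0,1]$ we have $|q|\le1$ and $xq(x)^2\le1/(4k^2)$. Also $q(0)=1$ and $|q'|\le2k^2$, so $q\ge3/4$ on $[0,1/(8k^2)]$.

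Applying \eqref{growth} with $w=1-2z$ gives $2+y^2\le2\cosh y\le2+4|z|$, and so $|q(z)|\le e^{2k\sqrt{|z|}}$. By Cauchy's estimate on $|z|=4r$, the degree-$j$ Taylor polynomial of $q$ at zero has error on $[0,r]$ at most
\begin{equation}\label{taylor}
e^{4k\sqrt r}\,4^{-j}\le e^{-j}\qquad\text{if }j\ge12k\sqrt r .
\end{equation}

\textit{Step 2: Lowering the degrees.}
For $1\le l\le m$, put $j_l=\lceil12k\,2^{(1-l)/2}\rceil$, so that $k^{15/16}\le j_l\le12k$. Consider polynomials of total degree at most $j_l$ on $\Delta_l=\{y:1\ge y_l\ge\cdots\ge y_m\ge0\}$. They form a space of dimension at most $\Gamma=(12k+1)^m$. Choose interpolation nodes in $\Delta_l$ that maximize the absolute determinant of a basis evaluated at the nodes. By Cramer's rule, each Lagrange basis polynomial is bounded by one on $\Delta_l$. The interpolation operator $\mathcal{L}_l$ therefore has supremum norm at most $\Gamma$.

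Define a linear operator on polynomials by
\[
(\Pi_lf)(x)=\mathcal{L}_l\bigl[y\mapsto f(x_0,\ldots,x_{l-1},x_{l-1}y)\bigr]
\Bigl(\frac{x_l}{x_{l-1}},\ldots,\frac{x_m}{x_{l-1}}\Bigr).
\]
The operator $\mathcal{L}_l$ sends a monomial of degree $d$ to a polynomial of degree at most $\min(d,j_l)$. Hence $\Pi_lf$ is a polynomial, of total degree at most $j_l$ in $(x_l,\ldots,x_m)$. On each monomial, $\Pi_l$ preserves the exponents of $x_0,\ldots,x_{l-2}$ and the total degree in $(x_{l-1},\ldots,x_m)$. On each slice of $\Delta$ with $x_0,\ldots,x_{l-1}$ fixed, it has supremum norm at most $\Gamma$; the case $x_{l-1}=0$ follows by continuity.

Regard $q$ as a function of $x_m$, and set $F=\Pi_m\cdots\Pi_1q$. By the preceding degree properties, $F$ has total degree at most $k$, and degree at most $j_l$ in $x_l$ for $l\ge1$. On $\Delta$, we have $|F|\le\Gamma^m=\exp\{O(\log^3k)\}$.

Let $v(x)=\sum_{l=0}^m2^lx_l$, and suppose that $x\in\Delta$ and $v(x)\le1$. Then $x_{l-1}\le2^{1-l}$. Since $\Pi_l$ reproduces the Taylor polynomial of degree $j_l$, \eqref{taylor} gives $|q-\Pi_lq|\le(1+\Gamma)e^{-j_l}$ on the whole slice through $x$ with $x_0,\ldots,x_{l-1}$ fixed. The operators $\Pi_{l+1},\ldots,\Pi_m$ act within that slice. From the identity
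\[
q-F=\sum_{l=1}^m\Pi_m\cdots\Pi_{l+1}(q-\Pi_lq)
\]
we conclude that $|q(x_m)-F(x)|\le2m\Gamma^m\exp(-k^{15/16})\le1/k$.

\textit{Step 3: A cutoff of small degree.}
Let $V=2^{m+1}\le4k^{1/8}$, so that $0\le v\le V$ on $\Delta$, and let $b=\lceil\sqrt k\rceil$. Define the polynomial
\[
\chi(x)=\PP\bigl\{\mathrm{Binomial}(b,v(x)/V)\le b/(2V)\bigr\},
\]
which has degree at most $b$ and takes values in $[0,1]$ on $\Delta$. If $v\le1/4$, the binomial mean is at most half the threshold, so $\chi\ge1/2$. If $v\ge1$, Chernoff's bound gives $\chi\le e^{-b/(8V)}\le\exp(-k^{3/8}/32)$, and hence $|\chi F|\le1/k$.

Take $K=(\chi F)^2$. Throughout $\Delta$ we have $|\chi F|\le|q(x_m)|+1/k$, which gives (i). Under the hypothesis of (ii), $v\le1/4$ and $x_m\le1/(8k^2)$, so $\chi F\ge\frac12(\frac34-\frac1k)\ge\frac18$. Finally, $D_0\le2(k+b)$ and $D_l\le2(j_l+b)$ for $l\ge1$. Thus $\sum_l(l+1)D_l=O(k+m^2\sqrt k)=O(k)$.
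\end{proof}

\section{Upper Bound on the Risk in Theorem~\ref{Thm1}}\label{S:upper}

We prove Part~2. Constants $C$ depend only on $\rho$, and sums over $s$ run from $1$ to $J$. We require $T\ge1$ and $c_0\le1/(5C_1)$. Then $k\le\Lambda$, and the total degree $D$ of $K$ satisfies
\begin{equation}\label{degree}
D\le\Lambda/5\le n'\tau^2\le n'.
\end{equation}
In particular, $\hat K_s$ is well defined.

\paragraph{Step 1: Screening}
Call cohort $s$ good if $\E_s\psi_s^2\le2/\rho$. At least $\rho J/2$ cohorts are good, because the others have $Q_s<\rho n/2$ and all have $Q_s\le n$. Since $(\psi-M)_+\le\psi^2/(4M)$, a good cohort has $d_s(M)\le1/(2\rho M)$. Define
\[
t_s=\max\{d_s(M_0)/\tau,\;\E_su_s^2\},
\]
so that $t_s\le2/\rho$ for good cohorts. Both $u_s/\tau$ and $u_s^2$ lie in $[0,\tau^{-2}]$ and have variance at most $t_s\tau^{-2}$. Bernstein's probability inequality gives, for every $t\ge t_s$,
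\begin{equation}\label{screen}
\PP(|\hat t_s-t_s|\ge t/2)\le4\exp(-3n'\tau^2t/28)\le4e^{-\Lambda t/50}.
\end{equation}

\paragraph{Step 2: Moments of $\hat K_s$}
Let $x_s$ be the vector with coordinates $x_{sl}=\E_s\xi_{sl}=d_s(M_l)/(T\tau)$. These decrease in $l$ and lie in $[0,t_s/T]$. Thus $x_s\in\Delta$ when $t_s\le T$. By construction, $\E\hat K_s=K(x_s)$. We claim that, for an absolute constant $C_2$,
\begin{equation}\label{moment}
(\E\hat K_s^2)^{1/2}\le(2+t_s)^{C_2k}.
\end{equation}

Expand $K(x)=\sum_\nu c_\nu(x-x_s)^\nu$ over multi-indices $\nu$. The replacement defining $\hat K_s$ is linear. It sends $(x-x_s)^\nu$ to a completely degenerate U-statistic of order $j=|\nu|$, whose kernel is a symmetrized product of centered $\xi_{sl}$. If $\sigma_l$ is the standard deviation of $\xi_{sl}$, this statistic has $L^2$ norm at most
\[
\binom{n'}{j}^{-1/2}\prod_l\sigma_l^{\nu_l}\le\prod_l\bigl(\sigma_l\sqrt{D/n'}\bigr)^{\nu_l}.
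\]
Since $\min(\psi_s,M_l)\le2^{16l}u_s$, we have $\sigma_l\le2^{16l}\sqrt{t_s}/\tau$. By \eqref{degree}, $\sigma_l\sqrt{D/n'}\le r_l:=2^{16l}(1+t_s)$. Cauchy's estimate bounds $|c_\nu|\prod_lr_l^{\nu_l}$ by the supremum of $|K|$ on the polydisc $\{|z_l-x_{sl}|\le r_l\text{ for all }l\}$.

The box $\prod_l[2^{-l-1},2^{-l}]$ lies in $\Delta$, so $|K|\le4$ there. On the polydisc, $z_l$ is within $2r_l$ of the midpoint of the $l$th side. Apply \eqref{growth} to one variable at a time, and sum over the at most $\prod_l(D_l+1)$ multi-indices. This gives
\[
(\E\hat K_s^2)^{1/2}\le4\prod_l(D_l+1)\bigl\{18\cdot2^{17l}(1+t_s)\bigr\}^{D_l}.
\]
Lemma~\ref{L:kernel}(iii) now yields \eqref{moment}.

\paragraph{Step 3: Choice of constants}
Choose $T\ge\max(300,8/\rho)$ so large that $e^{-T/200}\le\rho/512$ and $4(2+t)^{2C_2}\le e^{t/100}$ for all $t\ge T$. If $t_s>T$, passing the screen requires $\hat t_s\le t_s/2$. Independence of the folds, \eqref{screen}, \eqref{moment} and $k\le\Lambda$ give
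\begin{equation}\label{bad}
\E W_s^2\le e^{-\Lambda t_s/100}\qquad(t_s>T).
\end{equation}
Together with \eqref{moment} for $t_s\le T$, this shows that $(1+t_s)^2\E W_s^2\le e^{C_3k}$ for all $s$, where $C_3$ depends only on $T$. Since $k\le1+c_0\log(eJ)$, we may now fix $c_0$ so small that
\begin{equation}\label{second}
k^4(1+t_s)^2\,\E W_s^2\le C\sqrt J\qquad\text{for all }s.
\end{equation}

\paragraph{Step 4: The denominator}
If $t_s\le T$, then $\E W_s=\PP(\hat t_s\le T/2)K(x_s)\ge0$. A good cohort has $t_s\le T/4$, so \eqref{screen} with $t=T/2$ shows that it passes with probability at least $1/2$. It also has $x_{sl}\le2^{-16l}/(2\rho T)\le2^{-16l}/8$. Hence $\E W_s\ge1/128$ by Lemma~\ref{L:kernel}(ii). If $t_s>T$, then $|\E W_s|\le\rho/512$ by \eqref{bad}.

It follows that $\sum_s\E W_s\ge\rho J/512$. Let $\mathcal{F}=\{\sum_sW_s<\rho J/1024\}$. Chebyshev's inequality and \eqref{second} give $\PP(\mathcal{F})\le CJ^{-1/2}$.

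\paragraph{Step 5: The numerator}
Let $e_s$ be the third-fold average of $\min(\psi_s,M_m)\Phi$, minus $\lambda$. It is independent of $W_s$. By \eqref{deficit} and $2^{16m}\le2^{16}k^2$,
\[
|\E e_s|\le T\tau x_{sm}\le\tau t_s,\qquad
\E e_s^2\le\tau^2t_s^2+2^{32m}t_s/n'\le Ck^4\tau^2(1+t_s)^2 .
\]
If $t_s\le T$, Lemma~\ref{L:kernel}(i) gives $|\E W_se_s|\le C_1T\tau/k^2\le C\tau/\Lambda^2$. If $t_s>T$, \eqref{bad} gives $|\E W_se_s|\le\tau t_se^{-\Lambda t_s/200}\le C\tau/\Lambda^2$. By independence across cohorts and \eqref{second},
\[
\E\Bigl(\sum_sW_se_s\Bigr)^2\le C\tau^2(J^2\Lambda^{-4}+J^{3/2}).
\]
Outside $\mathcal{F}$, the estimation error is $\sum_sW_se_s/\sum_sW_s$. Its contribution to the risk is at most $C\tau^2(\Lambda^{-4}+J^{-1/2})$.

\paragraph{Step 6: The event $\mathcal{F}$}
We first show that $\E t_{\hat s}^4\le C$. If $\Lambda=n$, then $\tau=1$ and every $t_s\le1$. Otherwise $J\le e^\Lambda$. Fix a good cohort $g$, and let $t\ge\max(100,8/\rho)$. If $t_{\hat s}>t$, then either $\hat t_g>t/2$, or some cohort with $t_s>t$ has $\hat t_s\le t/2$. By \eqref{screen},
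\[
\PP(t_{\hat s}>t)\le8Je^{-\Lambda t/100}\le8e^{1-t/100},
\]
which proves the moment bound.

Both $\mathcal{F}$ and $\hat s$ depend only on the first two folds. Given those folds, the risk on $\mathcal{F}$ is at most $\tau^2t_{\hat s}^2+t_{\hat s}/n'\le C\tau^2(1+t_{\hat s})^2$. By Cauchy--Schwarz, this event contributes at most $C\tau^2J^{-1/4}$. Since $\Lambda^4\le CJ^{1/4}$, the total risk is at most $C\tau^2/\Lambda^4=C/(n\Lambda^3)$. This proves Part~2.

For Part~1, use \eqref{own} if $n\ge3$ and $n\Lambda^3\ge N_0$. Otherwise use the anchor mean, whose risk is at most $1/N_0$, noting that $n\Lambda^3\le16$ when $n\le2$. Section~\ref{S:lower} supplies the reverse inequality. \qed

\section{Upper Bound on the Risk in Theorem~\ref{Thm2}}

For $s\ge1$, define the following functions of the anchor sample:
\[
\hat Q_s=\frac{N_s}{\hat\kappa_s},\qquad
r_s(z)=\frac{\psi_s(z)}{h\hat\kappa_s+\psi_s(z)},\qquad
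\delta_s=\int r_s\,dP_0 .
\]
Put $\hat Q_0=N_0$, $\delta_0=0$, $\hat Q=\sum_{s=0}^J\hat Q_s$ and $\bar\delta=\sum_{s=0}^J\hat Q_s\delta_s/\hat Q$.

\paragraph{Step 1: The estimated ESS}
Define $\hat Q_s^{(j)}$ and $\hat Q^{(j)}$ in the same way, with $1+\bar\psi_s^{(j)}$ in place of $\hat\kappa_s$. Because $\E_0\psi_s\ge1$, we have $\E[1/\hat Q_s^{(j)}]\le2/Q_s$ whenever $Q_s>0$. Cauchy--Schwarz gives $Q^2/\hat Q^{(j)}\le\sum_{s:Q_s>0}Q_s^2/\hat Q_s^{(j)}$, so $\E[1/\hat Q^{(j)}]\le2/Q$. The two groups are independent, and $\hat Q\ge\max_j\hat Q^{(j)}$. Therefore
\begin{equation}\label{invQ}
\E\hat Q^{-2}\le\E[1/\hat Q^{(1)}]\,\E[1/\hat Q^{(2)}]\le4/Q^2 .
\end{equation}

\paragraph{Step 2: The truncation loss}
The function $\varphi(t)=\E_0[\psi_s/(t+\psi_s)]$ decreases continuously from one to zero on $(0,\infty)$, and $\delta_s=\varphi(h\hat\kappa_s)$. Given $x\in(0,1)$, choose $t$ with $\varphi(t)=x$. If $\delta_s>x$, then $h\bar\psi_s^{(j)}<t$ for at least one group. Since $e^{-u}\le1/(1+u)$,
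\[
\PP(\delta_s>x)\le2e\,(\E_0e^{-\psi_s/t})^h\le2e(1-x)^h\le2e^{1-hx}.
\]
Integrating gives $\E e^{h\delta_s/2}\le1+2e<7$. Thus $U=\sum_{s=0}^J(N_s/N)e^{h\delta_s/2}$ has mean at most $7$. By Jensen's inequality and $\hat Q_s\le N_s$,
\[
0\le h\bar\delta/2\le\log\sum_{s=0}^J\frac{\hat Q_s}{\hat Q}e^{h\delta_s/2}
\le\log U+\log(N/Q)+\log(Q/\hat Q).
\]
Using $(\log_+y)^2\le y$ and \eqref{invQ}, we obtain
\begin{equation}\label{loss}
\E(h\bar\delta)^2\le C\ell^2 .
\end{equation}

\paragraph{Step 3: The error}
The weight function in \eqref{anc} satisfies $w=(\psi_s/\hat\kappa_s)(1-r_s)=hr_s$. Let $|g|\le1$, and condition on the anchor. The sum of $w_ig(Z_i)$ over external cohort $s$ has mean within $\hat Q_s\delta_s$ of $\hat Q_s\E_0g$. Its variance is at most
\[
N_s\E_s[(\psi_s/\hat\kappa_s)\,hr_s]=h\hat Q_s\delta_s .
\]
Define
\[
E_1=\frac1{\hat Q}\sum_{i:s_i\ge1}w_i\{\Phi(Z_i)-\lambda\},\qquad
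E_2=1-\frac1{\hat Q}\sum_{i}w_i,\qquad
S=\sum_{i:s_i=0}\{\Phi(Z_i)-\lambda\}.
\]
Taking $g=\Phi-\lambda$ and $g=1$ shows that $E_1$ and $E_2$ each have second moment at most $\E(\bar\delta^2+h\bar\delta/\hat Q)$. By \eqref{invQ}, \eqref{loss} and Cauchy--Schwarz, this is at most $C(\ell^2/h^2+\ell/Q)$. Also $\hat Q\ge N_0$ and $\E S^4\le3N_0^2$, so
\[
\E(S/\hat Q)^2\le N_0^{-1}(\E S^4)^{1/2}(\E\hat Q^{-2})^{1/2}\le C/Q .
\]
Finally,
\[
\hat\lambda_{\mathrm{anc}}-\lambda=S/\hat Q+E_1+(\hat\lambda_{\mathrm{anc}}-\lambda)E_2,
\qquad|\hat\lambda_{\mathrm{anc}}-\lambda|\le1 .
\]
Since $h\ge N_0/3$, Part~1 follows.

On $\mathcal{P}_\rho$ we have $Q\ge\rho N$ and $\ell\le\log(e/\rho)$. Part~1 thus gives $1/\Ra\ge c\min(N,N_0^2)$, a bound that is trivial for $N_0=1$. Theorem~\ref{Thm1} gives $1/\Ra\ge1/\Ro\ge cn\Lambda^3$. These two bounds and Section~\ref{S:lower} prove Part~2. \qed

\end{document}
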